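\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\trace}{\operatorname{Tr}}
\newcommand{\vect}{\operatorname{vec}}

\begin{document}

\title{\bf Exact expression and global estimates of the normwise backward error for the indefinite least squares problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.}
This paper studies the normwise backward error $\mu$ of an approximate solution of a uniquely solvable indefinite least squares problem, defined through the normal equations and measured in the Frobenius norm. Diao and Zhou proved that the linearization estimate $\bar\mu$ satisfies $\frac{2}{1+\sqrt2}\bar\mu\le\mu\le2\bar\mu$ when $\bar\mu$ is small enough. Our results need no smallness assumption. We express $\mu$ exactly by an eigenvalue optimization in two scalar parameters, which extends the Wald\'en--Karlson--Sun formula to the indefinite case. By keeping one scalar quadratic term in the linearized equation, we obtain an estimate $\nu$ with $0.76\,\nu\le\mu\le1.52\,\nu$ for every approximate solution with nonzero residual. For an $m\times n$ problem, $\nu$ costs $O(mn^2)$ operations and the maximization of a concave function of one variable. For a signature matrix with $q$ negative entries, we also prove the sharp bound $\mu\le\sqrt2\,\bar\mu$ if $q\ge n$. If $1\le q<n$, no constant works, but $\mu\le(1+\chi)\bar\mu$, where $\chi$ is the norm of the inverse Cholesky factor in the QR-Cholesky method. This factor is asymptotically optimal as $\chi\to\infty$.
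\end{quote}

{\small {\bf Keywords:} Indefinite least squares; normwise backward error; linearization estimate; eigenvalue optimization; generalized trust region problem.}

\section{Introduction}

Given $A\in\R^{m\times n}$ and $b\in\R^m$, the indefinite least squares (ILS) problem is
\begin{equation}\label{eq:ILS}
\mbox{ILS}:\qquad \min_x\,(b-Ax)^\top\Sigma\,(b-Ax),\qquad
\Sigma=\begin{pmatrix}I_p&0\\0&-I_q\end{pmatrix},\quad p+q=m.
\end{equation}
The case $q=0$ is the ordinary least squares (LS) problem. Applications with $q\ge1$ include total least squares \cite{VHV} and $H^\infty$ estimation \cite{HSK}. We always assume that the minimizer exists and is unique, that is,
\begin{equation}\label{eq:pd}
A^\top\Sigma A\ \mbox{ is positive definite}.
\end{equation}
Let $A_1$ and $A_2$ consist of the first $p$ and the last $q$ rows of $A$. By \eqref{eq:pd}, $A_1$ has full column rank, and so $p\ge n$. Solvers for ILS include the QR-Cholesky method \cite{CGS}, hyperbolic QR factorization \cite{BHP,Xu} and preconditioned conjugate gradients \cite{LiuLi}.

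The quality of a computed solution $y$ is usually judged by its backward error \cite{Higham}. For a weight $\theta>0$, Diao and Zhou \cite{DZ} defined the normwise backward error for ILS as
\begin{equation}\label{eq:mu}
\mu=\min\left\{\|[\Delta A,\,\theta\Delta b]\|_F:\ (A+\Delta A)^\top\Sigma\,\bigl(b+\Delta b-(A+\Delta A)y\bigr)=0\right\}.
\end{equation}
We call a perturbation \emph{admissible} if it satisfies the equation in \eqref{eq:mu}. If the residual $r_y=b-Ay$ vanishes then $\mu=0$, so we assume $r_y\ne0$ throughout. The symbol $\|\cdot\|$ denotes the 2-norm, and $\eta=\sqrt{\theta^{-2}+\|y\|^2}$.

We first recall what is known about $\mu$. For LS, Wald\'en, Karlson and Sun \cite{WKS} found an exact formula. Karlson and Wald\'en \cite{KW} proposed a cheaper estimate, and Gratton, Jir\'anek and Titley-Peloquin \cite{GJT} showed that it is always correct within a factor $\sqrt2$. Hallman extended this bound to several right-hand sides \cite{Hallman20} and recently gave a variational formula for the LS backward error \cite{Hallman26}. These works assume $\Sigma=I$. For ILS, the results we know of rest on linearization, a technique developed for other least squares problems in \cite{Grcar,LiuZhao}. Let $J$ be the matrix defined by
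\[
J\begin{pmatrix}\vect(\Delta A)\\ \theta\Delta b\end{pmatrix}=\Delta A^\top\Sigma r_y-A^\top\Sigma(\Delta Ay-\Delta b).
\]
It has full row rank. If the quadratic terms of the equation in \eqref{eq:mu} are dropped, the minimum becomes the linearization estimate $\bar\mu=\|J^\dagger A^\top\Sigma r_y\|$. Diao and Zhou \cite[Theorem 1]{DZ}, following Zhou's thesis \cite{Zhou}, proved that
\begin{equation}\label{eq:DZ}
\frac{2}{1+\sqrt2}\,\bar\mu\le\mu\le2\bar\mu\qquad\mbox{if}\qquad 4\eta\|J^\dagger\|\,\bar\mu<1.
\end{equation}
They later obtained an analogous conditional result for equality constrained ILS \cite{DZ2}. To our knowledge, neither an exact formula nor a constant-factor estimate valid for all $y$ has been given for $q\ge1$.

The first objective of this paper is an exact expression for $\mu$. Theorem~\ref{thm:exact} gives one for all $p$, $q$ and $y$, together with an optimal perturbation.

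The second objective is to remove the hypothesis in \eqref{eq:DZ}. We define a partial linearization estimate $\nu$ and prove in Theorem~\ref{thm:nu} that, however large the backward error is,
\begin{equation}\label{eq:intro}
0.76\,\nu\le\mu\le\frac4{\sqrt7}\,\nu,\qquad |\mu-\nu|\le\frac{8\eta}{7\|r_y\|}\,\nu^2 .
\end{equation}
The ratio of the upper to the lower bound is less than $2$, compared with $1+\sqrt2$ in \eqref{eq:DZ}. Apart from a scalar concave maximization, $\nu$ has the same order of cost as a direct solution of \eqref{eq:ILS}.

The third objective is to find out how much of \eqref{eq:DZ} holds for $\bar\mu$ itself without the hypothesis. For $q\ge n$ the upper bound holds, and improves to the sharp bound $\mu\le\sqrt2\,\bar\mu$ (Theorem~\ref{thm:sqrt2}). For $1\le q<n$ it fails, and we determine the worst ratio $\mu/\bar\mu$ asymptotically in terms of a conditioning parameter of $A$ (Theorem~\ref{thm:chi} and Example~\ref{ex:chi}). The lower bound fails for every $q\ge1$. A new estimate is therefore necessary for a result like \eqref{eq:intro}.

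Section~\ref{sec:exact} derives the exact expression. Section~\ref{sec:est} treats the estimates $\nu$ and $\bar\mu$. Section~\ref{sec:ex} gives examples on the sharpness of the bounds, and Section~\ref{sec:con} contains concluding remarks.

\section{Exact expression of the normwise backward error for ILS}\label{sec:exact}

In this section we reduce \eqref{eq:mu} to a problem in one vector, and then to a problem in two scalars. As in the LS theory \cite{WKS}, we begin by fixing the perturbed residual. Put
\[
w=\frac y\eta,\qquad r=\frac{r_y}\eta,\qquad \omega=\|r\|,\qquad
z=\frac1\eta\begin{pmatrix}y\\-\theta^{-1}\end{pmatrix},\qquad
G=I+\theta^2yy^\top=(I-ww^\top)^{-1},
\]
and write $\|c\|_G^2=c^\top Gc$. Note that $\|w\|<1$ and $\|z\|=1$. Every perturbation can be written uniquely as
\begin{equation}\label{eq:param}
\Delta A=dw^\top+E,\qquad \Delta b=\Delta Ay-\eta d,\qquad d\in\R^m,\quad E\in\R^{m\times n}.
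\end{equation}
Then $[\Delta A,\,\theta\Delta b]=dz^\top+E\,[I,\,\theta y]$. Since $[I,\,\theta y]z=0$ and $[I,\,\theta y][I,\,\theta y]^\top=G$, we have
\begin{equation}\label{eq:norm}
\|[\Delta A,\,\theta\Delta b]\|_F^2=\|d\|^2+\|EG^{1/2}\|_F^2 .
\end{equation}
The perturbed residual is $\eta(r-d)$. Define
\begin{equation}\label{eq:h}
\bar h(d)=A^\top\Sigma(r-d)+(d^\top\Sigma r)\,w,\qquad
h(d)=(A+dw^\top)^\top\Sigma(r-d)=\bar h(d)-(d^\top\Sigma d)\,w .
\end{equation}
After division by $\eta$, the equation in \eqref{eq:mu} and its linearization become, respectively,
\begin{align}
E^\top\Sigma(r-d)&=-h(d),\label{eq:full}\\
E^\top\Sigma r&=-\bar h(d).\label{eq:lin}
\end{align}
Finally, let
\[
\Phi(d)=\|d\|^2+\frac{\|h(d)\|_G^2}{\|r-d\|^2}\quad(d\ne r),\qquad \Phi(r)=\omega^2 .
\]

\begin{lemma}\label{lem:red}
For a given $d$, the smallest admissible perturbation \eqref{eq:param} has squared norm $\Phi(d)$. It is obtained with
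\begin{equation}\label{eq:E}
E=-\frac{\Sigma(r-d)\,h(d)^\top}{\|r-d\|^2}\quad(d\ne r),\qquad E=0\quad(d=r).
\end{equation}
Moreover,
\[
\mu^2=\min_d\Phi(d)\le\omega^2,\qquad
\bar\mu^2=\min_d\left\{\|d\|^2+\frac{\|\bar h(d)\|_G^2}{\omega^2}\right\}.
\]
\end{lemma}

\begin{proof}
Let $s\ne0$. If $E^\top\Sigma s=-c$, then $\|c\|_G=\|G^{1/2}E^\top\Sigma s\|\le\|EG^{1/2}\|_F\|s\|$, and equality holds for the solution $E=-\Sigma sc^\top/\|s\|^2$. Apply this to \eqref{eq:full} and \eqref{eq:lin}, and use \eqref{eq:norm}. For $d=r$ we have $h(r)=0$, so $E=0$ solves \eqref{eq:full}. The minima are attained because both equations have closed and nonempty solution sets.
\end{proof}

The function $\Phi$ depends on the direction $v$ of $r-d$ in a nonquadratic way, but we shall see that this dependence is only through the scalar $\sigma=v^\top\Sigma v$. For $\sigma\in[-1,1]$ let
\[
A_\sigma=\Sigma A+(\Sigma-\sigma I)rw^\top,\qquad
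G_\sigma=\bigl(I-(1-\sigma^2)ww^\top\bigr)^{-1},\qquad
N_\sigma=A_\sigma G_\sigma A_\sigma^\top-rr^\top .
\]
To handle the constraint $v^\top\Sigma v=\sigma$ we use a classical result. A similar passage from quadratic constraints to eigenvalue optimization is used for structured eigenvalue backward errors in \cite{BKMS}.

\begin{lemma}[Finsler \cite{Finsler}]\label{lem:finsler}
Let $N$ and $K$ be real symmetric matrices. If $v^\top Nv>0$ for all $v\ne0$ with $v^\top Kv=0$, then $N+\tau K$ is positive definite for some $\tau\in\R$.
\end{lemma}

\begin{theorem}\label{thm:exact}
The normwise backward error satisfies
\begin{equation}\label{eq:exact}
\mu^2=\omega^2+\min\{0,\lambda_*\},\qquad
\lambda_*=\min_{-1\le\sigma\le1}\ \sup_{\tau\in\R}\ \lambda_{\min}\bigl(N_\sigma+\tau(\Sigma-\sigma I)\bigr).
\end{equation}
There is a unit vector $v$ with $v^\top N_\sigma v=\lambda_*$, where $\sigma=v^\top\Sigma v$. An optimal perturbation, of rank at most two, is given by \eqref{eq:param} and \eqref{eq:E}, with $d=r$ if $\lambda_*\ge0$ and with
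\[
d=r-\bigl(r^\top v+\sigma\,w^\top G_\sigma A_\sigma^\top v\bigr)v\qquad\mbox{if }\lambda_*<0 .
\]
\end{theorem}

\begin{proof}
Write $d\neq r$ as $d=r-tv$ with $\|v\|=1$ and $t\ne0$. Put $\sigma=v^\top\Sigma v$, $c=A_\sigma^\top v$ and $x=r^\top v-t$. Then
\[
h(d)=t\left(A^\top\Sigma v+(r^\top\Sigma v-t\sigma)w\right)=t\,(c+\sigma xw),
\]
and hence
\begin{equation}\label{eq:polar}
\Phi(d)=\omega^2-(r^\top v)^2+x^2+\|c+\sigma xw\|_G^2 .
\end{equation}
For $t=0$ the right-hand side is at least $\omega^2=\Phi(r)$. Thus $\mu^2$ is the smaller of $\omega^2$ and the minimum of the right-hand side of \eqref{eq:polar} over all unit vectors $v$ and all real $x$. Since $G_\sigma=(G^{-1}+\sigma^2ww^\top)^{-1}$, the Sherman--Morrison formula gives
\[
\min_x\left\{x^2+\|c+\sigma xw\|_G^2\right\}=c^\top Gc-\frac{\sigma^2(w^\top Gc)^2}{1+\sigma^2w^\top Gw}=c^\top G_\sigma c,
\]
with minimizer $x=-\sigma w^\top G_\sigma c$. So for fixed $v$ the minimum of \eqref{eq:polar} is $\omega^2+v^\top N_\sigma v$. This is a continuous function of $v$, and it attains its minimum on the unit sphere.

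All assertions now follow once we show, for each $\sigma\in[-1,1]$, that
\[
\psi(\sigma):=\min\{v^\top N_\sigma v:\ \|v\|=1,\ v^\top\Sigma v=\sigma\}=\sup_\tau\lambda_{\min}\bigl(N_\sigma+\tau(\Sigma-\sigma I)\bigr),
\]
where the minimum over the empty set is $+\infty$. The inequality $\ge$ holds because $v^\top(\Sigma-\sigma I)v=0$ for every feasible $v$. Conversely, let $\gamma<\psi(\sigma)$. Lemma~\ref{lem:finsler}, with $N=N_\sigma-\gamma I$ and $K=\Sigma-\sigma I$, yields a $\tau$ with $\lambda_{\min}(N_\sigma+\tau(\Sigma-\sigma I))>\gamma$.
\end{proof}

If $q=0$, the supremum in \eqref{eq:exact} is finite only for $\sigma=1$, and we recover the formula of \cite{WKS}:
\begin{equation}\label{eq:WKS}
\mu^2=\omega^2+\min\{0,\lambda_{\min}(AA^\top-rr^\top)\}.
\end{equation}
In general the inner problem in \eqref{eq:exact} is concave. We do not claim that the outer one is convex, but the fixed number of parameters has the following consequence.

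\begin{corollary}
For rational $A,b,y,\theta$ and $\gamma$, one can decide in polynomial time whether $\mu^2\le\gamma$.
\end{corollary}

\begin{proof}
We may assume $\gamma<\omega^2$. By \eqref{eq:exact}, $\mu^2\le\gamma$ if and only if there is a $\sigma\in[-1,1]$ such that, for all $\tau$, some leading principal minor of
\[
\bigl(1-(1-\sigma^2)\|w\|^2\bigr)\bigl(N_\sigma+\tau(\Sigma-\sigma I)+(\omega^2-\gamma)I\bigr)
\]
is nonpositive. The matrices $rr^\top$, $rw^\top$ and $ww^\top$ are rational. Hence these minors are rational polynomials in $(\sigma,\tau)$ of degree at most $4m$, and interpolation computes them in polynomial time. First-order sentences over the reals with a fixed number of variables can be decided in time polynomial in the number, degree and bit size of the polynomials \cite{Collins}.
\end{proof}

\begin{remark}\label{rem:pd}
As in \cite{DZ}, definition \eqref{eq:mu} only makes $y$ a stationary point of the perturbed problem. If an admissible perturbation satisfies
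$\sqrt2\,\|\Delta A\|<\min_{\|x\|=1}(\|A_1x\|-\|A_2x\|)$,
then \eqref{eq:pd} holds for $A+\Delta A$ by the triangle inequality, and $y$ is the unique minimizer.
\end{remark}

\section{Estimates of the normwise backward error for ILS}\label{sec:est}

In this section we introduce the estimate $\nu$, show how to compute it, and then return to the linearization estimate.

\subsection{Partial linearization}

The passage from \eqref{eq:full} to \eqref{eq:lin} discards two quadratic terms, $E^\top\Sigma d$ and $(d^\top\Sigma d)w$. We discard only the first. This gives the equation $E^\top\Sigma r=-h(d)$, which in the original variables reads
\[
J\begin{pmatrix}\vect(\Delta A)\\ \theta\Delta b\end{pmatrix}=-A^\top\Sigma r_y+\frac{(\Delta Ay-\Delta b)^\top\Sigma(\Delta Ay-\Delta b)}{\eta^2}\,y .
\]
The \emph{partial linearization estimate} $\nu$ is the least value of $\|[\Delta A,\,\theta\Delta b]\|_F$ over its solutions. By the proof of Lemma~\ref{lem:red},
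\begin{equation}\label{eq:nu}
\nu^2=\min_d\left\{\|d\|^2+\frac{\|h(d)\|_G^2}{\omega^2}\right\},
\end{equation}
and the choice $d=r$ shows that $\nu\le\omega$. With $\Sigma=I$ and $w=0$, \eqref{eq:nu} is the Karlson--Wald\'en estimate in the minimal perturbation form of \cite{Hallman20}.

Let $d_\nu$ be a minimizer in \eqref{eq:nu}, and put $\hat\mu=\min\{\omega,\Phi(d_\nu)^{1/2}\}$. By Lemma~\ref{lem:red}, $\hat\mu$ is the norm of an explicit admissible perturbation.

\begin{theorem}\label{thm:nu}
For every $y$ with $r_y\ne0$,
\[
0.76\,\nu\le\mu\le\hat\mu\le\frac4{\sqrt7}\,\nu
\qquad\mbox{and}\qquad
|\mu-\nu|\le\frac{\mu^2}{2\omega}\le\frac{8\nu^2}{7\omega}.
\]
\end{theorem}

\begin{proof}
Dividing $A$ and $b$ by $\omega$ divides $\mu,\hat\mu,\nu$ and $\bar\mu$ by $\omega$, so we may assume $\omega=1$. If $\mu=0$, then $h(0)=0$ and $\nu=\hat\mu=0$. Assume $\mu>0$. We will use that $2x(1-x^2)\le4/(3\sqrt3)<0.77$ for $x\ge0$.

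We first show that
\begin{equation}\label{eq:low}
\nu^2/\mu^2\le1+0.77\mu+\mu^2/4 .
\end{equation}
This is clear if $\mu=1$, because $\nu\le1$. If $\mu<1$, a minimizer $d$ of $\Phi$ differs from $r$, and $\|d\|=x\mu$ with $0\le x\le1$. Then
\[
\|h(d)\|_G^2=\|r-d\|^2(\mu^2-\|d\|^2)\le(1+x\mu)^2(1-x^2)\mu^2 .
\]
Inserting $d$ in \eqref{eq:nu} gives $\nu^2/\mu^2\le1+2\mu x(1-x^2)+\mu^2x^2(1-x^2)$, which implies \eqref{eq:low}. For $\mu\le0.76$ the right-hand side of \eqref{eq:low} is at most $1.7296<0.76^{-2}$, so $0.76\,\nu\le\mu$. For $\mu>0.76$ the same inequality follows from $\nu\le1$. The right-hand side of \eqref{eq:low} is also at most $(1+\mu/2)^2$, so $\nu-\mu\le\mu^2/2$.

For the opposite direction, suppose that $0<\rho\le1$, $\rho^2\le\Phi(d)$ and $\|d\|=x\rho$ with $x<1$. Then $\|r-d\|\ge1-x\rho>0$, and
\begin{equation}\label{eq:key}
\|h(d)\|_G^2=\|r-d\|^2\bigl(\Phi(d)-\|d\|^2\bigr)\ge(1-x\rho)^2(1-x^2)\rho^2\ge(1-x)^2(1-x^2)\rho^2 .
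\end{equation}
Let $\rho$ be either $\mu$ or $\hat\mu$. We claim that
\begin{equation}\label{eq:up}
\nu^2/\rho^2\ge\max\{7/16,\ 1-0.77\rho\}.
\end{equation}
If $\|d_\nu\|\ge\rho$, then $\nu\ge\rho$ and the claim is trivial. Otherwise \eqref{eq:key} applies to $d_\nu$. Its first inequality gives
\[
\nu^2/\rho^2\ge x^2+(1-x\rho)^2(1-x^2)\ge1-2\rho x(1-x^2)\ge1-0.77\rho .
\]
With $a=x(1-x)\le1/4$, its second inequality gives
\[
\nu^2/\rho^2\ge x^2+(1-x)^2(1-x^2)=1-a(2+a)\ge7/16 .
\]
This proves \eqref{eq:up}. Taking $\rho=\hat\mu$ we get $\mu\le\hat\mu\le4\nu/\sqrt7$. Taking $\rho=\mu$ we get
\[
\mu-\nu=\frac{\mu^2-\nu^2}{\mu+\nu}\le\frac{0.77\,\mu^2}{1+\sqrt7/4}\le\frac{\mu^2}2 .
\]
The last inequality of the theorem follows from $\mu^2\le16\nu^2/7$.
\end{proof}

\subsection{Computing the estimate}

The objective in \eqref{eq:nu} is a quartic that need not be convex, but only one component of $h$ is nonlinear. Write $w=\kappa u$, where $\kappa=\|w\|$ and $u$ is a unit vector, arbitrary if $y=0$. Then $G=I-uu^\top+(1-\kappa^2)^{-1}uu^\top$, and the objective equals $f_0+f_1^2$, where
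\[
f_0=\|d\|^2+\|B^\top(r-d)\|^2,\qquad
f_1=\frac{(Au+\kappa d)^\top\Sigma(r-d)}{\omega\sqrt{1-\kappa^2}},\qquad
B=\frac{\Sigma A(I-uu^\top)}\omega .
\]
Let $M=I+BB^\top$, and choose $Z$ such that $Z^\top MZ=I$ and $Z^\top\Sigma Z$ is diagonal. The minimizer of $f_0$ is $r-M^{-1}r$. The substitution $d=r-M^{-1}r+Zx$ therefore gives
\begin{equation}\label{eq:diag}
f_0(x)=c_0+\sum_ix_i^2,\qquad f_1(x)=c_1+\sum_i\left(\beta_ix_i+\tfrac12\lambda_ix_i^2\right),
\end{equation}
which defines the coefficients $c_0,c_1,\beta_i,\lambda_i$. Minimizing $f_0+\zeta^2$ subject to $f_1=\zeta$ is a generalized trust region problem in the sense of Mor\'e \cite{More}. The next theorem is the standard duality for such problems in our setting. We include the proof because it constructs $d_\nu$.

\begin{theorem}\label{thm:comp}
Let $\mathcal T$ be the open interval $\{t:\ 1+t\lambda_i>0\mbox{ for all }i\}$. Then
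\[
\nu^2=\sup_{t\in\mathcal T}\varphi(t),\qquad
\varphi(t)=c_0+2c_1t-t^2-\sum_i\frac{t^2\beta_i^2}{1+t\lambda_i},
\]
and $\varphi$ is strictly concave on $\mathcal T$.
\end{theorem}

\begin{proof}
Put $\mathcal L_t=f_0+2tf_1-t^2$, so that $f_0+f_1^2=\mathcal L_t+(f_1-t)^2$. For $t\in\mathcal T$, the minimum of $\mathcal L_t$ is $\varphi(t)$, attained at the vector $x(t)$ with entries $-t\beta_i/(1+t\lambda_i)$. Hence $\nu^2\ge\varphi(t)$. Also $\varphi(t)+t^2$ is an infimum of affine functions of $t$, so $\varphi$ is strictly concave. Differentiation gives $\varphi'(t)=2\bigl(f_1(x(t))-t\bigr)$. If $\varphi'(t)=0$ for some $t\in\mathcal T$, then $f_0+f_1^2=\varphi(t)$ at $x(t)$, and we are done.

Otherwise $\varphi$ increases toward one end $t_*$ of $\mathcal T$, which is finite because $\varphi(t)\le c_0+2c_1t-t^2$. Since $0\in\mathcal T$, we have $t_*\varphi'(t)>0$ on $\mathcal T$. As $\varphi$ is bounded below near $t_*$, we have $\beta_j=0$ whenever $1+t_*\lambda_j=0$. Fix one such index $j$. As $t\to t_*$, the vector $x(t)$ converges to a limit $x^*$ with $x_j^*=0$ and
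\[
\delta:=2t_*\bigl(f_1(x^*)-t_*\bigr)\ge0 .
\]
Replacing $x_j^*$ by $\sqrt\delta$ leaves $\mathcal L_{t_*}$ unchanged and changes the value of $f_1$ to $t_*$. At the new point, $f_0+f_1^2=\mathcal L_{t_*}(x^*)=\lim_{t\to t_*}\varphi(t)$.
\end{proof}

It is not necessary to work with matrices of order $m$. Problem \eqref{eq:nu} is invariant under separate orthogonal transformations of the first $p$ and the last $q$ rows. After QR factorizations of the two blocks of $[A,\,r]$, each block has at most $n+1$ nonzero rows. The entries of $d$ in the zero rows of a block enter \eqref{eq:nu} only through their sum of squares, so all but one of these rows can be deleted. This takes $O(mn^2)$ operations and leaves at most $2n+4$ rows.

The form \eqref{eq:diag} then requires one symmetric definite eigendecomposition, at the usual cost $O(n^3)$. Each evaluation of $\varphi$ or $\varphi'$ takes $O(n)$ operations, and the maximization can be done by bisection on the sign of $\varphi'$.

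\subsection{Global bounds for the linearization estimate}

We now bound $\mu$ from above by $\bar\mu$ without the hypothesis in \eqref{eq:DZ}. The QR-Cholesky method \cite{CGS} computes a thin QR factorization $A=QR$ and a Cholesky factorization $Q^\top\Sigma Q=U^\top U$. Put $\chi=\|U^{-1}\|$. Then
\begin{equation}\label{eq:chi}
\chi^2=\max_{x\ne0}\frac{\|Ax\|^2}{x^\top A^\top\Sigma Ax}\ge1,
\end{equation}
so $\chi$ depends only on the range of $A$. The following lemma bounds the cost of restoring the scalar term $d^\top\Sigma d$. Here and in Lemma~\ref{lem:absorb} we choose between two roots of opposite sign, as in rank reduction arguments for quadratic programs; compare \cite{SZ}.

\begin{lemma}\label{lem:restore}
Let $q\ge1$. For every $d_0\in\R^m$ there is a $d$ with $h(d)=\bar h(d_0)$ and $\|d\|^2\le(1+\chi^2)\|d_0\|^2$.
\end{lemma}

\begin{proof}
Put $\gamma=d_0^\top\Sigma d_0$ and $\epsilon=\chi^{-2}$. If $\gamma w=0$, take $d=d_0$. Otherwise we construct a unit vector $g$ with
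\begin{equation}\label{eq:g}
A^\top\Sigma g\in\operatorname{span}\{w\},\qquad \gamma\,g^\top\Sigma g<0,\qquad |g^\top\Sigma g|\ge\epsilon .
\end{equation}
If $\gamma<0$, solve $A_1^\top g_1=w$, which is possible since $A_1$ has full column rank, and normalize $\binom{g_1}0$. Then $g^\top\Sigma g=1$.

If $\gamma>0$, let $T=A_2A_1^\dagger$, so that $TA_1=A_2$. By \eqref{eq:chi} we have $\|A_2x\|^2\le\frac{1-\epsilon}{1+\epsilon}\|A_1x\|^2$ for all $x$, and hence $\|T\|^2\le\frac{1-\epsilon}{1+\epsilon}$. Take any unit vector $g_2\in\R^q$ and normalize $\binom{T^\top g_2}{g_2}$. Then $A^\top\Sigma g=0$ and
\[
g^\top\Sigma g=-\frac{1-\|T^\top g_2\|^2}{1+\|T^\top g_2\|^2}\le-\epsilon .
\]

Let $\zeta=-\gamma/(g^\top\Sigma g)$, so that $0<\zeta\le\chi^2\|d_0\|^2$. By \eqref{eq:h} and \eqref{eq:g}, there is a constant $\beta$ such that
\[
h(d_0+\alpha g)=\bar h(d_0)-(g^\top\Sigma g)(\alpha^2-\beta\alpha-\zeta)\,w\qquad\mbox{for all }\alpha\in\R .
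\]
The polynomial $\alpha^2-\beta\alpha-\zeta$ has one positive and one negative root. At either root,
\[
\|d_0+\alpha g\|^2=\|d_0\|^2+\zeta+\alpha\,(2d_0^\top g+\beta).
\]
Choose the root for which the last term is nonpositive, and set $d=d_0+\alpha g$.
\end{proof}

\begin{theorem}\label{thm:chi}
If $q\ge1$, then $\mu\le(1+\chi)\,\bar\mu$ for every $y$ with $r_y\ne0$.
\end{theorem}

\begin{proof}
As before, assume $\omega=1$ and $\mu>0$. Apply Lemma~\ref{lem:restore} to a minimizer $d_0$ in the formula for $\bar\mu$ in Lemma~\ref{lem:red}. We obtain a vector $d$ with
\[
\bar\mu^2\ge\frac{\|d\|^2}{1+\chi^2}+\|h(d)\|_G^2 .
\]
If $\|d\|\ge\mu$, the assertion follows. Otherwise write $\|d\|=x\mu$ with $0\le x<1$, and put $K=1+\chi\ge2$ and $t=K(1-x)$. Since $\chi\ge1$,
\[
\frac{K^2}{1+\chi^2}=1+\frac{2\chi}{1+\chi^2}\ge1+\frac2K .
\]
Using \eqref{eq:key} with $\rho=\mu$, we obtain
\[
\frac{K^2\bar\mu^2}{\mu^2}\ge\Bigl(1+\frac2K\Bigr)x^2+t^2(1-x^2)=1+\frac{1+x}K\left[\frac{2x^2}{1+x}-t(1-t^2)\right].
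\]
It remains to check that the bracket is nonnegative. If $x\ge3/5$, then $2x^2/(1+x)\ge0.45>t(1-t^2)$. If $1/2\le x<3/5$, then $t>4/5$, so $t(1-t^2)<0.288<1/3\le2x^2/(1+x)$. If $x<1/2$, then $t>1$ and $t(1-t^2)<0$.
\end{proof}

When $q\ge n$, the dependence on $\chi$ disappears. To see this we work with the matrix $C=[\Delta A,\,\theta\Delta b]$ directly. Split $C$ and $r$ into blocks $C_i$ and $r_i$ in the same way as $A$, let $P=[I_n,\,0]^\top\in\R^{(n+1)\times n}$, and define
\[
F_i(C_i)=(A_i+C_iP)^\top(r_i-C_iz),\qquad \ell(C)=A^\top\Sigma r+P^\top C^\top\Sigma r-A^\top\Sigma Cz .
\]
Then $C$ is admissible if and only if
\begin{equation}\label{eq:F}
F_1(C_1)-F_2(C_2)=\ell(C)-P^\top(C_1^\top C_1-C_2^\top C_2)z
\end{equation}
vanishes, while $\bar\mu=\min\{\|C\|_F:\ell(C)=0\}$. The next lemma is a constructive instance of the hidden convexity of quadratic matrix functions studied by Beck \cite{Beck07,Beck09}.

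\begin{lemma}\label{lem:absorb}
Suppose that block $i$ has $k\ge n$ rows. For every $C_i\in\R^{k\times(n+1)}$ and every symmetric positive semidefinite $Y$ of order $n+1$, there is a $C_i'$ with
\[
F_i(C_i')=F_i(C_i)-P^\top Yz,\qquad \|C_i'\|_F^2\le\|C_i\|_F^2+\trace Y .
\]
\end{lemma}

\begin{proof}
By writing $Y$ as a sum of rank-one terms and repeating the argument, we may assume $Y=\xi\xi^\top$. Put $c=P^\top Yz$. If $c=0$, take $C_i'=C_i$. Assume $c\ne0$. There is a matrix $H\in\R^{n\times k}$ such that
\[
F_i(C_i+x\xi^\top)=F_i(C_i)+Hx-\|x\|^2c\qquad\mbox{for all }x\in\R^k .
\]
Since $k+1>n$, the homogeneous system $Hg=\beta c$ has a nonzero solution $(g,\beta)$. As $c\ne0$, we have $g\ne0$, and we scale the solution so that $\|g\|=1$. Let $\alpha$ be a root of $\alpha^2-\beta\alpha-1$, and put $C_i'=C_i+\alpha g\xi^\top$. Then $F_i(C_i')=F_i(C_i)-c$ and
\[
\|C_i'\|_F^2=\|C_i\|_F^2+\|\xi\|^2+\alpha\,(2g^\top C_i\xi+\beta\|\xi\|^2).
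\]
The two roots have opposite signs, so one of them makes the last term nonpositive.
\end{proof}

\begin{theorem}\label{thm:sqrt2}
If $q\ge n$, then $\mu\le\sqrt2\,\bar\mu$ for every $y$ with $r_y\ne0$. Moreover, $\mu^2$ is then the value of the semidefinite program
\begin{equation}\label{eq:sdp}
\min_{C,X_1,X_2}\left\{\trace(X_1+X_2):\ \ell(C)=P^\top(X_1-X_2)z,\ \
\begin{pmatrix}X_i&C_i^\top\\C_i&I\end{pmatrix}\succeq0,\ i=1,2\right\}.
\end{equation}
\end{theorem}

\begin{proof}
The matrix inequalities say that $Y_i=X_i-C_i^\top C_i$ is positive semidefinite. An optimal perturbation $C$ together with $X_i=C_i^\top C_i$ is feasible and has value $\mu^2$. Conversely, let $(C,X_1,X_2)$ be feasible. Since $p\ge n$ and $q\ge n$, Lemma~\ref{lem:absorb} applies to $(C_1,Y_1)$ and to $(C_2,Y_2)$. By \eqref{eq:F}, the resulting matrix $C'$ satisfies
\[
F_1(C_1')-F_2(C_2')=\ell(C)-P^\top(X_1-X_2)z=0,\qquad \|C'\|_F^2\le\trace(X_1+X_2).
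\]
Hence the value of \eqref{eq:sdp} is $\mu^2$. Finally, let $\ell(C)=0$ and $\|C\|_F=\bar\mu$. The choice $X_1=X_2=C_1^\top C_1+C_2^\top C_2$ is feasible and has value $2\bar\mu^2$.
\end{proof}

\section{Examples}\label{sec:ex}

In this section we examine the sharpness of the bounds on examples that can be verified by hand. It suffices to specify $A$, $r$ and $w$ with $\|w\|<1$. For any $\theta>0$, the corresponding data are $y=\eta w$ and $b=Ay+\eta r$, where $\eta=\theta^{-1}(1-\|w\|^2)^{-1/2}$. We always take $w=(\kappa,0,\dots,0)^\top$ with $0<\kappa<1$, so that
\[
G=\operatorname{diag}(L^2,1,\dots,1),\qquad L=(1-\kappa^2)^{-1/2}.
\]
The vectors $e_j$ are the columns of $I_m$. For $0<\epsilon<1$ we put $c=\sqrt{(1+\epsilon)/2}$ and $s=\sqrt{(1-\epsilon)/2}$.

\begin{example}[The constant $4/\sqrt7$ is attained]
Let $q=0$, $n=1$, $A=-e_1$, $r=e_1$ and $\kappa=1/2$. Then $\mu=1$ by \eqref{eq:WKS}. For $d=e_1/2$ we have $h(d)=-3/8$, so $\nu^2\le\frac14+\frac43\cdot\frac9{64}=\frac7{16}$. By Theorem~\ref{thm:nu}, $\mu=4\nu/\sqrt7$.
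\end{example}

\begin{example}[$\bar\mu$ can be arbitrarily too large]
Let $q\ge1$, $r=ce_1+se_{p+1}$ and $A=[\kappa r,e_2,\dots,e_n]$. Then $\omega=1$, $r^\top\Sigma r=\epsilon$, and \eqref{eq:pd} holds. The first component of $\bar h(d)$ equals $\kappa\epsilon$ for all $d$, so $\bar\mu\ge\kappa\epsilon L\to\infty$ as $\kappa\to1$. On the other hand $h(\sqrt\epsilon\,e_1)=0$, so $\mu$ and $\nu$ are at most $\sqrt\epsilon$. Thus even $\min\{\bar\mu,\omega\}$ can exceed $\mu$ by an arbitrary factor.
\end{example}

In the next two examples $r$ is fixed and $\kappa\to1$. A minimizer $d_\kappa$ of $\Phi$ satisfies
\begin{equation}\label{eq:compact}
\|d_\kappa\|\le\mu\le\omega,\qquad \|h(d_\kappa)\|_G\le\omega\|r-d_\kappa\|\le2\omega^2 .
\end{equation}
Hence a lower bound on the norms of all limit points of $d_\kappa$ is a lower bound on $\liminf\mu$.

\begin{example}[The constant $\sqrt2$ is sharp]
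Let $q\ge n$, $r=e_1$ and $A=[-\kappa e_1,e_2,\dots,e_n]$. Then $\bar h(e_1/2)=0$, so $\bar\mu\le1/2$. The first component of $h(d)$ is $-\kappa(e_1-d)^\top\Sigma(e_1-d)$. By \eqref{eq:compact}, for every limit point $d$ the two blocks of $e_1-d$ have the same norm $t$. Therefore $\|d\|^2\ge(1-t)^2+t^2\ge1/2$, and $\liminf\mu/\bar\mu\ge\sqrt2$.
\end{example}

\begin{example}[The factor $\chi$ is necessary when $1\le q<n$]\label{ex:chi}
Let $1\le q<n\le p$ and $0<\epsilon<1/\sqrt2$. Put
\[
a_i=ce_{i+1}+se_{p+i},\quad g_i=se_{i+1}+ce_{p+i}\quad(1\le i\le q),\qquad a_i=e_{i+1}\quad(q<i<n).
\]
For $i\le q$ we have $a_i^\top\Sigma a_i=\epsilon$, $g_i^\top\Sigma g_i=-\epsilon$, $a_i^\top\Sigma g_i=0$ and $a_i^\top g_i=\sqrt{1-\epsilon^2}$. With $\tau=\epsilon/\sqrt{1-\epsilon^2}<1$ and $\rho=\sqrt{\epsilon(1-\tau^2)}$, let
\[
A=[-\kappa\rho e_1,\ La_1,\dots,La_{n-1}],\qquad r=\rho e_1+g_1-\tau\Sigma a_1 .
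\]
Both $A^\top A$ and $A^\top\Sigma A$ are diagonal. Condition \eqref{eq:pd} holds, and \eqref{eq:chi} gives $\chi=\epsilon^{-1/2}$ for every $\kappa$.

For $d_0=r-g_1$ we have $A^\top\Sigma(r-d_0)=0$ and $d_0^\top\Sigma r=\rho^2-\epsilon+\epsilon\tau^2=0$. Thus $\bar h(d_0)=0$, and
\[
\bar\mu^2\le\rho^2+\tau^2=\epsilon\,\frac{1+2\epsilon}{1+\epsilon}.
\]
Now let $d$ be a limit point of $d_\kappa$, and put $v=r-d$. By \eqref{eq:compact},
\[
a_i^\top\Sigma v=0\quad(1\le i<n),\qquad (g_1-\tau\Sigma a_1-v)^\top\Sigma v=0 .
\]
The first equations give $v=x+\sum_{i\le q}t_ig_i$ with $x\in\operatorname{span}\{e_1,e_{n+1},\dots,e_p\}$. The last one becomes $-2\epsilon t_1=\|x\|^2-\epsilon\sum_it_i^2$, that is, $\|g_1-\sum_it_ig_i\|^2=1+\|x\|^2/\epsilon$. Consequently
\[
\|d\|^2=\tau^2+\|\rho e_1-x\|^2+1+\frac{\|x\|^2}\epsilon\ge1+\tau^2+\frac{\rho^2}{1+\epsilon}\ge\frac{1+2\epsilon}{1+\epsilon},
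\]
where the last step uses $\rho^2+\tau^2\ge\epsilon$. Hence $\liminf\mu/\bar\mu\ge\chi$.

Together with Theorem~\ref{thm:chi}, this shows that for all $1\le q<n\le p$ and every prescribed $\chi>2^{1/4}$, the supremum of $\mu/\bar\mu$ lies between $\chi$ and $\chi+1$. The value of \eqref{eq:sdp} never exceeds $2\bar\mu^2$, so both assertions of Theorem~\ref{thm:sqrt2} fail for some data in each of these dimensions.
\end{example}

\section{Concluding Remarks}\label{sec:con}

We obtained an exact expression for the normwise backward error \eqref{eq:mu} of ILS, and a partial linearization estimate that encloses it between bounds differing by a factor less than $2$, with no smallness assumption. For $q\ge1$, the linearization estimate alone gives an upper bound with an absolute constant exactly when $q\ge n$, and the best constant is then $\sqrt2$.

We do not claim that the constant $0.76$ is optimal, and we have shown $4/\sqrt7$ to be attained only for $q=0$. Rounding errors in the evaluation of \eqref{eq:exact} and of $\nu$ have not been analyzed. Two natural extensions remain open: the equality constrained problem of \cite{DZ2}, and the backward error with \eqref{eq:pd} imposed on the perturbed matrix, beyond the range covered by Remark~\ref{rem:pd}.

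\begin{thebibliography}{99}

\bibitem{Beck07}
A.~Beck.
\newblock Quadratic matrix programming.
\newblock {\em SIAM J. Optim.}, 17(4):1224--1238, 2007.

\bibitem{Beck09}
A.~Beck.
\newblock Convexity properties associated with nonconvex quadratic matrix functions and applications to quadratic programming.
\newblock {\em J. Optim. Theory Appl.}, 142:1--29, 2009.

\bibitem{BHP}
A.~Bojanczyk, N.~J. Higham, and H.~Patel.
\newblock Solving the indefinite least squares problem by hyperbolic QR factorization.
\newblock {\em SIAM J. Matrix Anal. Appl.}, 24(4):914--931, 2003.

\bibitem{BKMS}
S.~Bora, M.~Karow, C.~Mehl, and P.~Sharma.
\newblock Structured eigenvalue backward errors of matrix pencils and polynomials with Hermitian and related structures.
\newblock {\em SIAM J. Matrix Anal. Appl.}, 35(2):453--475, 2014.

\bibitem{CGS}
S.~Chandrasekaran, M.~Gu, and A.~H. Sayed.
\newblock A stable and efficient algorithm for the indefinite linear least-squares problem.
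\newblock {\em SIAM J. Matrix Anal. Appl.}, 20(2):354--362, 1998.

\bibitem{Collins}
G.~E. Collins.
\newblock Quantifier elimination for real closed fields by cylindrical algebraic decomposition.
\newblock In {\em Automata Theory and Formal Languages}, Lecture Notes in Comput. Sci. 33, pages 134--183. Springer, 1975.

\bibitem{DZ}
H.-A. Diao and T.-Y. Zhou.
\newblock Backward error and condition number analysis for the indefinite linear least squares problem.
\newblock arXiv:1612.06655, 2016.

\bibitem{DZ2}
H.-A. Diao and T.-Y. Zhou.
\newblock Linearised estimate of the backward error for equality constrained indefinite least squares problems.
\newblock {\em East Asian J. Appl. Math.}, 9(2):270--279, 2019.

\bibitem{Finsler}
P.~Finsler.
\newblock \"Uber das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen.
\newblock {\em Comment. Math. Helv.}, 9:188--192, 1937.

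\bibitem{GJT}
S.~Gratton, P.~Jir\'anek, and D.~Titley-Peloquin.
\newblock On the accuracy of the Karlson--Wald\'en estimate of the backward error for linear least squares problems.
\newblock {\em SIAM J. Matrix Anal. Appl.}, 33(3):822--836, 2012.

\bibitem{Grcar}
J.~F. Grcar.
\newblock Optimal sensitivity analysis of linear least squares.
\newblock Report LBNL-52434, Lawrence Berkeley National Laboratory, 2003.

\bibitem{Hallman20}
E.~Hallman.
\newblock Estimating the backward error for the least-squares problem with multiple right-hand sides.
\newblock {\em Linear Algebra Appl.}, 605:227--238, 2020.

\bibitem{Hallman26}
E.~Hallman.
\newblock A variational equation and lower bound for the linear least-squares backward error.
\newblock arXiv:2605.09211, 2026.

\bibitem{HSK}
B.~Hassibi, A.~H. Sayed, and T.~Kailath.
\newblock Linear estimation in Krein spaces. Part I: Theory.
\newblock {\em IEEE Trans. Automat. Control}, 41(1):18--33, 1996.

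\bibitem{Higham}
N.~J. Higham.
\newblock {\em Accuracy and Stability of Numerical Algorithms}.
\newblock SIAM, Philadelphia, second edition, 2002.

\bibitem{KW}
R.~Karlson and B.~Wald\'en.
\newblock Estimation of optimal backward perturbation bounds for the linear least squares problem.
\newblock {\em BIT}, 37(4):862--869, 1997.

\bibitem{LiuLi}
Q.~Liu and X.~Li.
\newblock Preconditioned conjugate gradient methods for the solution of indefinite least squares problems.
\newblock {\em Calcolo}, 48(3):261--271, 2011.

\bibitem{LiuZhao}
X.-G. Liu and N.~Zhao.
\newblock Linearization estimates of the backward errors for least squares problems.
\newblock {\em Numer. Linear Algebra Appl.}, 19(6):954--969, 2012.

\bibitem{More}
J.~J. Mor\'e.
\newblock Generalizations of the trust region problem.
\newblock {\em Optim. Methods Softw.}, 2:189--209, 1993.

\bibitem{SZ}
J.~F. Sturm and S.~Zhang.
\newblock On cones of nonnegative quadratic functions.
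\newblock {\em Math. Oper. Res.}, 28(2):246--267, 2003.

\bibitem{VHV}
S.~Van~Huffel and J.~Vandewalle.
\newblock {\em The Total Least Squares Problem: Computational Aspects and Analysis}.
\newblock SIAM, Philadelphia, 1991.

\bibitem{WKS}
B.~Wald\'en, R.~Karlson, and J.-G. Sun.
\newblock Optimal backward perturbation bounds for the linear least squares problem.
\newblock {\em Numer. Linear Algebra Appl.}, 2(3):271--286, 1995.

\bibitem{Xu}
H.~Xu.
\newblock A backward stable hyperbolic QR factorization method for solving indefinite least squares problem.
\newblock {\em J. Shanghai Univ. (English Edition)}, 8(4):391--396, 2004.

\bibitem{Zhou}
T.-Y. Zhou.
\newblock On the condition number and backward error analysis for indefinite linear least squares problems.
\newblock Master's thesis, Northeast Normal University, 2015. In Chinese.

\end{thebibliography}
\end{document}
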